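# Anchored Gradient Pruning with Bounded Total Waste for Predictive Graph Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exact subgraph Isomorphism Network (EIN) is trained by searching a tree of subgraphs at every iteration, and an upper bound on gradient norms decides which subtrees are skipped. In this paper, we strengthen this bound and prove a guarantee for the whole training process. We first determine the best bound that uses the same information as the original one. Even this bound can cause exponentially many unnecessary expansions at every iteration. We then propose Anchored Gradient Pruning (AGP), whose bound is never larger than the original and which produces the same iterates. For every tolerance $\varepsilon>0$, the total number of unnecessary expansions of AGP is bounded independently of the number $T$ of iterations. For two classes and an affine output layer, it is also $O(T^{3/4}/\varepsilon)$ per explored subgraph, with a polynomial constant. Neither result assumes bounded iterates or Lipschitz smoothness.

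## 1 Introduction

A model that predicts the label of a graph from a few of its subgraphs is easy to inspect, but it must choose them from an enormous set. Kojima et al. (2025) introduced EIN, which makes this choice inside a neural network by iterative hard thresholding (IHT). Their method rests on a pruning theorem (their Theorem 2.1): a quantity $\mathrm{UB}_H$, computed from the training graphs that contain $H$, bounds the gradient norm of every supergraph of $H$. When it falls below a threshold, the subtree of $H$ is skipped.

This theorem makes pruning safe, but it does not say that pruning will succeed. The bound adds positive and negative contributions separately, so it can stay large even where all gradients vanish. The same irrelevant subtree is then searched again at each iteration.

Our method, AGP, stores the results of partial searches at reference points called anchors. Reference points have been used for pruning before, notably by Le Morvan and Vert (2018) (see §3). We arrange the stored information so that every unnecessary search path improves it permanently, and we bound the number of anchors that training needs.

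We obtain the following results.

- We give a bound that is at most $\mathrm{UB}_H$ and makes only finitely many unnecessary expansions in any run, for any network on top of the subgraph layer. It never needs more than twice as many node operations as the original rule (Theorem 2.2).
- For two classes and an affine output layer, we prove that $O(T^{3/4}/\varepsilon)$ anchors suffice, even if the parameters diverge (Theorem 2.3).
- We identify the optimal bound based on the information used by $\mathrm{UB}_H$. With an affine output layer, it is one minimum cut for two classes and NP-hard for three (Theorem 2.1).
- We exhibit runs, with patterns of at most $m$ edges, in which every bound of that kind needs at least $T(2^m-1)$ expansions, while AGP needs $2^m-1$ in total (Theorem 4.1).

## 2 Proposed Method: Anchored Gradient Pruning

We recall EIN in §2.1. The new bounds, the algorithm and its analysis are in §2.2.

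### 2.1 Model Definition

Let $\{(G_i,y_i)\}_{i\in[n]}$ be the training data. Let $\mathcal H$ be the set of *patterns*, that is, connected labeled graphs with $1,\dots,m$ edges that occur in some $G_i$. Write $I_H=\{i: H\sqsubseteq G_i\}$. EIN computes

$$
h_i=b+\sum_{H:\, i\in I_H}\beta_H\in\mathbb R^K,\qquad f_i=\mathrm{FFN}(\sigma(h_i);\theta),
$$

where $\sigma$ is the sigmoid and FFN is a continuously differentiable feed-forward network. The cross-entropy loss $\ell(z)\ge0$ is minimized over $z=(B,b,\theta)$, where $B$ has at most $s$ nonzero columns $\beta_H$ and $1\le s\le|\mathcal H|$. We call the model *binary affine* if $y_i\in\{0,1\}$ and $f_i=w^\top\sigma(h_i)+c$, with $\theta=(w,c)$.

The patterns form a mining tree in which a child has one more edge than its parent (Yan and Han, 2002). The empty root is always expanded and is not counted. Let $\mathcal D(H)$ consist of $H$ and its descendants. For $v\in\mathbb R^{n\times K}$ with rows $v_i$, put $\|v\|_1=\sum_{i,k}|v_{ik}|$ and

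$$
g_H(v)=\sum_{i\in I_H}v_i,\qquad M_H(v)=\max_{H'\in\mathcal D(H)}\|g_{H'}(v)\|_2 .
$$

If $\delta^t_{ik}=\partial\ell/\partial h_{ik}$ at iteration $t$, then $\nabla_{\beta_H}\ell(z^t)=g_H(\delta^t)$. Thus $M_H(\delta^t)$ is the ideal pruning bound. The bound of Kojima et al. can be written as

$$
\mathrm{UB}_H(v)=\Big(\sum_{k=1}^K U_k^2\Big)^{1/2},\qquad U_k=\max_{I\subseteq I_H}\Big|\sum_{i\in I}v_{ik}\Big|. \tag{1}
$$

### 2.2 Optimization

We leave the optimizer unchanged. Iteration $t$ takes a gradient step in $B$ and keeps the $s$ columns of largest norm, with ties broken in a fixed order. This changes the selected set from $S_t$ to $S_{t+1}$. The iteration then takes between $1$ and $\tau_{\max}$ gradient steps in each of $b$ and $\theta$.

Step lengths are found by Armijo backtracking in $\Gamma=\{\gamma_{\max}\rho^j:j\ge0\}$, where $0<\rho<1$. The acceptance conditions of Kojima et al. imply that, for a constant $c_0>0$, each accepted step $z\to z^+$ with step length $\gamma$ satisfies

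$$
\ell(z)-\ell(z^+)\ge c_0\gamma\|G\|^2. \tag{2}
$$

Here $G$ is the gradient of the updated block, restricted to $S_t\cup S_{t+1}$ in the case of $B$. Norms without a subscript are Euclidean.

Following Kojima et al., put $\eta_H=\inf_{\gamma\in\Gamma}\|\beta_H^t/\gamma-g_H(\delta^t)\|$. This equals $\|g_H(\delta^t)\|$ for $H\notin S_t$. Let $\zeta^t$ be the $s$-th largest $\eta_H$ over $\mathcal H$. Their traversal uses a running threshold that never exceeds $\zeta^t$. Since $\mathrm{UB}_H$ does not increase down the tree, it expands at least the set

$$
E^{\mathrm{UB}}_t=\{H:\mathrm{UB}_H(\delta^t)\ge\zeta^t\}.
$$

#### 2.2.1 Gradient Pruning

We first ask how far (1) can be improved without further information. A *support-only bound* is a function of $(\delta,I_H)$ that bounds $\|\nabla_{\beta_{H'}}\ell\|$ for all $H'\sqsupseteq H$, for every dataset, every $m$ and every parameter. Define

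$$
R_H(v)=\max_{I\subseteq I_H}\Big\|\sum_{i\in I}v_i\Big\| .
$$

**Theorem 2.1.**

(a) $R_H(\delta)$ is a support-only bound, and every support-only bound is at least $R_H(\delta)$ at every instance. Moreover, $R_H\le\mathrm{UB}_H\le\sqrt K R_H$.

(b) In the binary affine model, $R_H(\delta)$ is computed by one minimum cut in $O(|I_H|^2K+|I_H|^3)$ operations. For each integer $J\ge1$, a value $R^{J}_H$ with
$$R_H\le R^{J}_H\le\min\Big\{\mathrm{UB}_H,\ \Big(1+\frac1{4J^2}\Big)R_H\Big\}$$
is computed in $O(|I_H|K^2J^2+K^3J^3)$ operations.

(c) With three classes and an affine FFN, it is NP-hard to compute $R_H(\delta)$ to relative error $1/(10K)$.

The proof is in Appendix A. The reason for (b) is that, after complementing the membership variables of one class, the squared norm has only nonnegative cross terms.

To go below $R_H$, we keep information between iterations. Fix a tolerance $\varepsilon>0$ and any *base bound* $F_H$ with $R_H\le F_H\le\mathrm{UB}_H$. The choice $F_H=\mathrm{UB}_H$ is always available. Put

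$$
\lambda_t=1+\|\delta^t\|_1,\qquad u^t=\delta^t/\lambda_t .
$$

The *anchor* $a^t$ equals $a^{t-1}$ if $\|u^t-a^{t-1}\|_1\le\varepsilon/2$. Otherwise, and at $t=0$, it is obtained by rounding each entry of $u^t$ toward zero to a multiple of $\varepsilon/(4nK)$. In both cases

$$
e_t:=\|\delta^t-\lambda_ta^t\|_1\le\varepsilon\lambda_t/2. \tag{3}
$$

Each anchor $a$ has a table, which is reused if $a$ recurs. The table holds a set of *open* patterns, initially empty and always closed under taking ancestors. Its *frontier* consists of the non-open patterns whose parent is open or is the root. It stores

$$
Q_H(a)=\begin{cases}F_H(a)&\text{if $H$ is on the frontier},\\[2pt] \max\big\{\|g_H(a)\|,\ \max_{C\text{ child of }H}Q_C(a)\big\}&\text{if $H$ is open},\end{cases}
$$

and we set $Q_H(a)=\infty$ elsewhere. For open $H$, the value $Q_H(a)$ equals either $\|g_{H'}(a)\|$ for an open $H'\in\mathcal D(H)$, or $F_{H'}(a)$ for a frontier pattern $H'\in\mathcal D(H)$. We fix one such $H'$ and call it the *witness* of $H$.

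The *anchored bound* is

$$
\mathrm{AB}^t_H=\min\big\{F_H(\delta^t),\ \lambda_tQ_H(a^t)+e_t\big\}. \tag{4}
$$

#### 2.2.2 Algorithm

**Algorithm 1: Iteration $t$ with AGP.**

1. Compute $a^t$, and retrieve or create its table.
2. Set $E_t=\emptyset$ and put the one-edge patterns in a queue. Throughout, let $\zeta$ be the $s$-th largest $\eta_H$ over $S_t\cup E_t$, or $0$ if this set has fewer than $s$ elements.
3. While the queue contains a pattern with $\mathrm{AB}^t_H\ge\zeta$, *expand* the one with the largest bound: move it to $E_t$ and put its children in the queue.
4. Mark each non-open $H\in E_t$. For each open $H\in E_t$ with no child in $E_t$, mark its witness if the witness is on the frontier. Then *open* the marked patterns, parents first, and update $Q$.
5. Perform the IHT step on the columns $S_t\cup E_t$, and update $b$ and $\theta$.

With $F=\mathrm{UB}$, an expansion or an opening costs $O(nK)$ arithmetic operations for the node and for each child, as in the original traversal. Heaps maintain the queue, the values $Q$ and the witnesses, with $O(m)$ heap operations per evaluated node. Step 1 needs $O(nK)$ operations and a dictionary lookup. A new table needs one further evaluation of the one-edge patterns.

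#### 2.2.3 Cost Analysis

An expansion of $H$ at iteration $t$ is *wasted* if

$$
M_H(\delta^t)<\zeta^t-\varepsilon\lambda_t ,
$$

that is, if the ideal bound would have pruned $H$ with margin $\varepsilon\lambda_t$. The scale $\lambda_t$ is at most $1+2\sqrt K$ times the larger of $1$ and the value of (1) at the root.

For iterations $0,\dots,T-1$, we use three counts:

- $\mathrm{Waste}_T$ is the number of wasted expansions.
- $\nu_T$ is the number of distinct anchors.
- $N_T\le|\mathcal H|$ is the number of patterns with $\mathrm{UB}_H(\delta^t)\ge\zeta^t-\varepsilon\lambda_t$ for some $t<T$.

Our main result is the following.

**Theorem 2.2.** For every dataset, FFN and run, the following hold.

(a) For all $H'\in\mathcal D(H)$,
$$\|\nabla_{\beta_{H'}}\ell(z^t)\|\le\mathrm{AB}^t_H\le\mathrm{UB}_H(\delta^t).$$

(b) Algorithm 1 produces the same iterates as training without pruning. It satisfies $E_t\subseteq E_t^{\mathrm{UB}}$ and opens at most $|E_t|$ patterns at iteration $t$.

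(c) For every $T$,
$$\mathrm{Waste}_T\le mN_T\,\nu_T,\qquad \nu_T\le(1+8nK/\varepsilon)^{nK}.$$
In particular, an infinite run wastes only finitely many expansions.

The proof is in Appendix B. The key point is that the witness at the end of a wasted search path cannot be open, so every such path adds a new pattern to a table. The tolerance affects only the cost, and never the iterates.

The bound on $\nu_T$ in (c) is independent of $T$ but exponential in $nK$. The descent property gives bounds without this exponential factor.

**Theorem 2.3.**

(a) In the binary affine model, every run satisfying (2) has
$$\nu_T\le1+\frac{16\,\Theta_T}{\varepsilon}\Big(1+\sqrt{\|w^0\|_1+\Theta_T}\Big)=1+O(T^{3/4}/\varepsilon),$$
where
$$\Theta_T=\sqrt{C_0(1+2\tau_{\max})\,\ell(z^0)\,T},\qquad C_0=\frac{1+4\gamma_{\max}(\sqrt{2s}+n\sqrt K)^2}{c_0}.$$

(b) If the FFN is twice continuously differentiable and $\sum_t\|z^{t+1}-z^t\|<\infty$, then $\nu_T\le1+C/\varepsilon$, with $C$ independent of $T$ and $\varepsilon$.

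See Appendix C for the proof. Kojima et al. derive the finite length required in (b) for bounded runs, in the proof of their Theorem 2.2. Part (a) needs neither of their assumptions of boundedness and $L$-smoothness, and it involves neither $m$ nor $|\mathcal H|$. The difficulty is that $\delta$ has no global Lipschitz constant. We instead control the change of the residuals, in Hellinger distance, by the decrease of the loss.

For convergent runs, the search eventually reduces to the paths leading to the best patterns.

**Corollary 2.1.** Suppose that $\delta^t\to\delta^*$ and $|\mathcal H|\ge2s$. Let $\mathcal P$ be the set of patterns whose $\|g_H(\delta^*)\|$ is at least the $2s$-th largest. For every sufficiently small $\varepsilon$ and all sufficiently large $t$, each $H\in E_t$ satisfies $\mathcal D(H)\cap\mathcal P\neq\emptyset$. Hence $|E_t|\le m|\mathcal P|$, which is $2sm$ if there is no tie at rank $2s$.

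**Remark 2.1.** Unless P = NP, no polynomial-time upper bound is always within $\varepsilon\lambda_0$ of $M_H(\delta^0)$ for $\varepsilon<1/3$, even if it reads the entire graphs.

To see this, take a graph on $p$ vertices labeled $0$. Form $G_1$ by joining a vertex labeled $1$ to all of them and attaching to it a leaf labeled $2$. Let $G_2$ be the disjoint union of $G_1$ and the path labeled $2,1,0,\dots,0$ with $p$ zeros. Take opposite classes, $m=p+1$, $K=1$, $B=0$, $b=0$, $w=8$ and $c=-4$. Then $\{\delta_1,\delta_2\}=\{1,-1\}$ and $\lambda_0=3$. The largest gradient norm is $0$ if the given graph has a Hamiltonian path, and $1$ otherwise.

## 3 Related Work

Bounds that separate positive and negative contributions go back to Morishita and Sese (2000) and Kudo et al. (2004). Takigawa and Mamitsuka (2014) and Tajima et al. (2024) apply them to gradients of linear models, and (1) is their coordinatewise extension. Maximizing over all subsets of a support is the tight optimistic estimate of Grosskreutz et al. (2008). Zonotope enumeration (Allemand et al., 2001) evaluates such a maximum in time exponential in $K$.

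Theorem 2.1(b) rests on the sign structure of the backpropagated gradients, combined with known tools. These are minimum cuts (Picard and Ratliff, 1975), complementation of variables (Hansen and Simeone, 1986), and piecewise linear approximation (Stobbe and Krause, 2010; Veldt et al., 2021).

The closest work to AGP is WHInter (Le Morvan and Vert, 2018). For convex linear models with pairwise interactions, their Lemma 3.1 bounds a branch by its value at a reference vector plus a residual term. The validity of (4) is the same triangle inequality, and we claim no novelty for it. Related ideas accelerate $k$-means (Elkan, 2003) and IHT for linear regression with explicit features (Ida et al., 2024). Safe pattern pruning (Nakagawa et al., 2016) also uses a reference solution, but it requires convex duality.

Our additions are the partial tables with their update rule, the bound on total waste, and the control of the backpropagated gradients along possibly divergent runs. To our knowledge, no such guarantee was known for EIN.

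## 4 Separation on Synthetic Datasets

We now count expansions exactly on two small datasets. Let $H_e$ be an edge with both ends labeled $m+1$. Let $H_\star$ be a star with center label $0$ and leaf labels $1,\dots,m$. The star contains $2^m-1$ patterns.

Both datasets have eight graphs, each consisting of an isolated vertex and the components specified next. Four graphs contain $H_e$, and three of these are positive. Of the other four, one is positive.

- In **Common**, every graph contains $H_\star$.
- In **Rare**, only the negative graph with $H_e$ and the positive graph without $H_e$ contain $H_\star$.

We use the binary affine model with $K=2$, $s=1$ and $\gamma_{\max}=5$.

**Theorem 4.1.** Let $m\ge1$ and $0<\varepsilon\le1/10$. For each dataset, there is a nonempty relatively open set of feasible initial points for which the total number of expansions in the first $T\ge1$ iterations is as follows.

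| Dataset | $\mathrm{UB}$ | Optimal support-only bound $R$ | AGP with $F=R$ |
|---|---|---|---|
| Rare | $T(2^m-1)$ | $0$ | $0$ |
| Common | $T(2^m-1)$ | $T(2^m-1)$ | $2^m-1$ |

On Common, all these expansions are wasted, and the count for AGP is the same for every base bound.

The proof is in Appendix D. By Theorem 2.1(a), no support-only bound can therefore have the guarantee of Theorem 2.2(c).

## 5 Conclusions

We determined the optimal support-only form of the pruning theorem for EIN, and showed that any bound of this kind can waste exponentially many expansions at each iteration. AGP makes the total waste finite without changing the iterates. Our results count node operations, and we have not measured running times. The tables need memory proportional to the number of evaluated pairs of an anchor and a pattern. It remains open whether divergent runs admit a bound on the number of anchors that is both polynomial and independent of $T$.

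## Appendix A. Proof of Theorem 2.1

**(a)** If $H'\sqsupseteq H$, then $I_{H'}\subseteq I_H$, so $\|g_{H'}\|\le R_H$. Coordinate $k$ of any subset sum is at most $U_k$ in absolute value, and $U_k\le R_H$. This gives both comparisons with $\mathrm{UB}_H$.

For optimality, let $I$ attain $R_H(\delta)$. We may assume $R_H(\delta)>0$, so $I\ne\emptyset$. Form $H'$ by attaching a leaf with an unused label to one vertex of $H$. For each $i\in I$, attach such a leaf at the corresponding vertex of one copy of $H$ in $G_i$. Increase $m$ by one and give all new patterns zero weight.

The old patterns keep their supports, so $\delta$ and $I_H$ do not change. In the new dataset $I_{H'}=I$, and hence $\|\nabla_{\beta_{H'}}\ell\|=R_H(\delta)$. A support-only bound takes the same value on both datasets, so it is at least $R_H(\delta)$.

**(b)** We recall the reduction of Picard and Ratliff (1975). A quadratic function of binary variables with cross coefficients $\omega_{ij}\ge0$ can be written as

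$$
\text{const}+\sum_i c_ix_i-\sum_{i<j}\omega_{ij}x_i(1-x_j).
$$

Use arcs $i\to j$ of capacity $\omega_{ij}$, arcs from the source to $i$ of capacity $(c_i)_+$, and arcs from $i$ to the sink of capacity $(-c_i)_+$. The cut with $\{i:x_i=1\}$ on the source side has capacity equal to a constant minus the function. A minimum cut therefore maximizes the function.

In the binary affine model, $\delta_{ik}=(\sigma(f_i)-y_i)w_k\sigma'(h_{ik})$. Negate the columns with $w_k<0$, which changes no norm. Rows of class $0$ are then nonnegative, and rows of class $1$ are nonpositive. We use only this sign pattern. Rounding toward zero preserves it, so the argument also applies to anchors.

For $i\in I_H$, let $\alpha_i$ be the entrywise absolute value of $\delta_i$. Let $p$ and $q$ be the sums of the $\alpha_i$ over classes $0$ and $1$. Encode $I\subseteq I_H$ by $x_i=\mathbb I(i\in I)$ in class $0$ and $x_i=\mathbb I(i\notin I)$ in class $1$. Then

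$$
\sum_{i\in I}\delta_i=g(x):=\sum_{i\in I_H} x_i\alpha_i-q .
$$

The cross coefficients of $\|g(x)\|^2$ are $2\langle\alpha_i,\alpha_j\rangle\ge0$. Forming them and running a cubic-time maximum flow algorithm proves the first claim.

For the second claim, discard coordinates with $U_k=0$. Let $\phi_k$ be the piecewise linear interpolant of $r\mapsto r^2$ at the points $jU_k/J$, $-J\le j\le J$. On $[-U_k,U_k]$,

$$
r^2\le\phi_k(r)\le\min\{U_k^2,\ r^2+U_k^2/(4J^2)\}.
$$

Define $(R_H^J)^2=\max_x\sum_k\phi_k(g_k(x))$. Then $R_H\le R_H^J\le\mathrm{UB}_H$. Since $\mathrm{UB}_H^2\le\|p\|^2+\|q\|^2\le2R_H^2$, we also have $(R^J_H)^2\le(1+1/(2J^2))R_H^2$, which gives the stated ratio.

Up to an affine function, $\phi_k(r)$ equals

$$
\frac{2U_k}{J}\sum_{|j|<J}\ \max_{\xi_{kj}\in\{0,1\}}\xi_{kj}\Big(r-\frac{jU_k}J\Big).
$$

So $(R_H^J)^2$ is the maximum of a quadratic function of $(x,\xi)$ whose only cross terms are $\xi_{kj}x_i$, with nonnegative coefficients. In its network, subdivide the arcs between the terminals and the $\xi$-nodes. The result is bipartite, with $n_1=O(KJ)$ nodes on one side and $n_{\rm arc}=O(|I_H|KJ)$ arcs. Ahuja et al. (1994) compute a maximum flow in such a network in $O(n_1n_{\rm arc}+n_1^3)$ operations.

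**(c)** Unweighted maximum cut is NP-hard (Garey and Johnson, 1979). Subdividing each edge twice adds twice the number of edges to the maximum cut and gives an explicit proper 3-coloring. We may therefore start from a properly 3-colored graph with $n$ vertices and $K$ edges.

Let $y_i$ be the color of vertex $i$. Let $G_i$ be the disjoint union of a common edge $H$ and an edge $H_i$ with its own label. Put $s=n$, $b=0$ and $\beta_H=0$. Entry $k$ of $\beta_{H_i}$ is $0$ if $i$ is an end of edge $k$, and $-64nK$ otherwise.

The logits are $W\sigma(h)$. For an edge $k=\{i,j\}$, column $k$ of $W$ is $W_k=\alpha(\mathbf e_{y_j}-\mathbf e_{y_i})$, where $\alpha=1/(16nK^2)$. With $p_l$ the softmax output for $G_l$,

$$
\delta_{lk}=\sigma'(h_{lk})\langle W_k,\ p_l-\mathbf e_{y_l}\rangle .
$$

All logits lie in $[-\alpha K,\alpha K]$, so two entries of $p_l$ differ by at most $2\alpha K$. Hence $4\delta/\alpha$ differs entrywise from the signed incidence matrix by at most $\max\{2\alpha K,\ 8e^{-64nK}\}\le1/(8nK)$.

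For the incidence matrix, the squared norm of a subset sum is the size of the corresponding cut. Thus $4R_H(\delta)/\alpha$ is within $1/(8\sqrt K)$ of the square root of the maximum cut. A relative error of $1/(10K)$ adds less than $1/(8\sqrt K)$. Square roots of distinct integers in $[0,K]$ differ by at least $1/(2\sqrt K)$, so the maximum cut is determined. ∎

## Appendix B. Proofs of Theorem 2.2 and Corollary 2.1

Each $\Phi\in\{\|g_H\|,M_H,R_H,\mathrm{UB}_H\}$ is a seminorm with $\Phi(v)\le\|v\|_1$. Therefore

$$
|\Phi(\delta^t)-\lambda_t\Phi(a^t)|\le e_t. \tag{5}
$$

**(a)** On the frontier, $M_H(a)\le R_H(a)\le Q_H(a)$. Induction upward through the open patterns gives $M_H(a)\le Q_H(a)$ everywhere. By (5), $M_H(\delta^t)\le\lambda_tQ_H(a^t)+e_t$. Also $M_H(\delta^t)\le F_H(\delta^t)\le\mathrm{UB}_H(\delta^t)$. This proves (a).

**(b)** During step 3 we have $\zeta\le\zeta^t$, and every unexpanded pattern lies in the subtree of a queued one. By (a), every pattern outside $E_t$ has gradient norm below $\zeta^t$ at termination.

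For each $\gamma\in\Gamma$, at least $s$ columns of $B^t-\gamma\nabla_B\ell(z^t)$ have norm at least $\gamma\zeta^t$. The columns outside $S_t\cup E_t$ have smaller norm. So every trial point of the line search is the same as without pruning.

Next, suppose that at some moment the largest bound in the queue is below $\zeta^t$. By (a), every pattern with $\eta_H\ge\zeta^t$ is then already in $S_t\cup E_t$. Hence $\zeta=\zeta^t$ and the loop stops. This shows that

$$
H\in E_t\ \Longrightarrow\ \mathrm{AB}^t_H\ge\zeta^t , \tag{6}
$$

and so $E_t\subseteq E_t^{\mathrm{UB}}$. Each element of $E_t$ marks at most one pattern in step 4.

**(c)** Call $H\in E_t$ *terminal* if it has no child in $E_t$. We claim that a wasted terminal pattern $H$ causes an opening in $\mathcal D(H)$.

If $H$ is not open, it is opened itself. Otherwise let $H'$ be its witness. If $H'$ were open, then (5), (6) and (3) would give

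$$
M_H(\delta^t)\ge\lambda_t\|g_{H'}(a^t)\|-e_t=\lambda_tQ_H(a^t)-e_t\ge\zeta^t-2e_t\ge\zeta^t-\varepsilon\lambda_t ,
$$

and $H$ would not be wasted. So $H'$ is on the frontier and is opened. This proves the claim.

Distinct terminal patterns have disjoint subtrees, so they cause distinct openings. Every wasted pattern has a terminal pattern in its subtree, and that pattern is also wasted. A pattern lies in at most $m$ subtrees $\mathcal D(H)$. Hence $\mathrm{Waste}_T$ is at most $m$ times the number of openings.

Every opened pattern is counted in $N_T$. For an element of $E_t$, this follows from (b). For a frontier witness $H'$ of $H\in E_t$,

$$
\mathrm{UB}_{H'}(\delta^t)\ge\lambda_tF_{H'}(a^t)-e_t=\lambda_tQ_H(a^t)-e_t\ge\zeta^t-\varepsilon\lambda_t .
$$

A pattern is opened at most once per table, so there are at most $N_T\nu_T$ openings. Finally, each entry of an anchor is a multiple of $\varepsilon/(4nK)$ in $[-1,1]$, which gives the bound on $\nu_T$. ∎

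**Proof of Corollary 2.1.** Let $\xi$ be the $2s$-th largest limiting norm. At least $s$ members of $\mathcal P$ lie outside $S_t$, so $\liminf_t\zeta^t\ge\xi$. Since $\mathcal H$ is finite, there is $\kappa>0$ such that $M_H(\delta^*)\le\xi-\kappa$ whenever $\mathcal D(H)\cap\mathcal P=\emptyset$.

The run does not depend on $\varepsilon$, so we may take $\varepsilon<\kappa/(1+\|\delta^*\|_1)$. For large $t$, every expansion of such an $H$ is then wasted. By Theorem 2.2(c), only finitely many of these occur. ∎

## Appendix C. Proof of Theorem 2.3

### C.1 Auxiliary Lemmas

Consider one accepted step $z\to z^+$ in a single block. A superscript $+$ denotes a value at $z^+$. Write

$$
\Delta=\ell(z)-\ell(z^+),\quad d=\|z^+-z\|,\quad \lambda=1+\|\delta\|_1,\quad u=\delta/\lambda,\quad \Lambda=\max\{\lambda,\lambda^+\}.
$$

From the identity $u^+-u=(\delta^+-\delta)/\lambda^++u(\lambda-\lambda^+)/\lambda^+$ and its symmetric counterpart,

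$$
\|u^+-u\|_1\le2\|\delta^+-\delta\|_1/\Lambda . \tag{7}
$$

This inequality holds for any two arrays $\delta,\delta^+$.

**Lemma C.1.** We have $d^2\le4\gamma_{\max}\Delta/c_0$ and $|\langle\nabla\ell(z),z^+-z\rangle|\le2\Delta/c_0$.

*Proof.* The displacement is supported on the coordinates of $G$ in (2). For $b$ and $\theta$, we have $d=\gamma\|G\|$. For $B$, the projection $B^+$ is at least as close to $B-\gamma\nabla_B\ell$ as the feasible point $B$. Hence

$$
d^2\le-2\gamma\langle\nabla_B\ell,B^+-B\rangle\le2\gamma\|G\|d .
$$

In all cases $d\le2\gamma\|G\|$, and both claims follow from (2). ∎

**Lemma C.2.** In the binary affine model,
$$\|u^+-u\|_1\le4\big(1+\|w^+\|_1^{1/2}\big)\sqrt{C_0\Delta}.$$

*Proof.* Put $\chi=(\sqrt{2s}+n\sqrt K)d$. By Lemma C.1,

$$
\Delta/c_0+\chi^2\le C_0\Delta . \tag{8}
$$

If $\chi>1$, the claim follows from $\|u^+-u\|_1\le2$. So assume $\chi\le1$.

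At most $2s$ columns of $B$ change, so $|h^+_{ik}-h_{ik}|\le\chi$. We use $|\sigma''|\le\sigma'$, the self-concordance property exploited by Bach (2010). It says that $\log\sigma'$ is 1-Lipschitz. For $|h^+-h|\le\chi\le1$, it gives

$$
|\sigma'(h^+)-\sigma'(h)|\le2\chi\sigma'(h),\qquad
|\sigma(h^+)-\sigma(h)-\sigma'(h)(h^+-h)|\le2\chi^2\sigma'(h). \tag{9}
$$

*Change of the residuals.* Let $r_i=\sigma(f_i)-y_i$ and $q_i=|r_i|$. The sign of $r_i$ depends only on $y_i$, and $q_i$ is the predicted probability of the wrong class. The quantity

$$
D=\ell(z^+)-\ell(z)-\sum_ir_i(f_i^+-f_i)
$$

is the sum over $i$ of the Kullback–Leibler divergences between the Bernoulli laws with logits $f_i$ and $f_i^+$. Since $\mathrm{KL}(P\|P')\ge\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$,

$$
\sum_i\Big(\sqrt{q_i^+}-\sqrt{q_i}\Big)^2\le D. \tag{10}
$$

For a $\theta$-step, $\sum_ir_i(f_i^+-f_i)=\langle\nabla\ell(z),z^+-z\rangle$. For a $B$- or $b$-step, (9) shows that the two sides differ by at most

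$$
2\chi^2\sum_{i,k}q_i|w_k|\sigma'(h_{ik})=2\chi^2\|\delta\|_1 .
$$

Using $\ell(z^+)\le\ell(z)$, Lemma C.1 and (8), we obtain

$$
D\le2\Delta/c_0+2\chi^2\|\delta\|_1\le2\Lambda C_0\Delta. \tag{11}
$$

*Change of $\delta$.* Write $\delta_{ik}=r_i\mu_{ik}$ with $\mu_{ik}=w_k\sigma'(h_{ik})$, and put $\bar\mu_i=\sum_k|\mu^+_{ik}|\le\|w^+\|_1/4$. Then $\|\delta^+-\delta\|_1\le X+Y$, where

$$
X=\sum_{i,k}q_i|\mu^+_{ik}-\mu_{ik}|,\qquad Y=\sum_i|q_i^+-q_i|\,\bar\mu_i .
$$

For a $\theta$-step, $X\le n\sqrt Kd/4\le\chi$. For the other steps, (9) gives $X\le2\chi\|\delta\|_1$. In all cases

$$
X\le2\chi\Lambda\le2\Lambda\sqrt{C_0\Delta}.
$$

Moreover, since $\chi\le1$,

$$
\sum_i(q_i+q_i^+)\bar\mu_i\le\|\delta\|_1+X+\|\delta^+\|_1\le4\Lambda .
$$

The Cauchy–Schwarz inequality, (10) and (11) now give

$$
Y^2\le D\cdot2\sum_i(q_i+q_i^+)\bar\mu_i^2\le2D\Lambda\|w^+\|_1\le4\Lambda^2\|w^+\|_1C_0\Delta .
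$$

Substituting the bounds on $X$ and $Y$ into (7) proves the lemma. ∎

### C.2 Proof of the Theorem

If an anchor is set at iteration $t$ and replaced at iteration $t'$, then $\|u^{t'}-u^t\|_1>\varepsilon/2-\varepsilon/4$. Hence

$$
\nu_T\le1+\frac4\varepsilon\sum_{t<T}\|u^{t+1}-u^t\|_1 . \tag{12}
$$

**(a)** The first $T$ iterations contain at most $(1+2\tau_{\max})T$ accepted steps, whose decreases sum to at most $\ell(z^0)$. By the Cauchy–Schwarz inequality, the sum of $\sqrt{C_0\Delta}$ over these steps is at most $\Theta_T$.

Each step changes $\|w\|_1$ by at most $\sqrt Kd\le\sqrt{C_0\Delta}$, by (8). So $\|w\|_1\le\|w^0\|_1+\Theta_T$ throughout. Summing Lemma C.2 over the steps and applying (12) gives the claim.

**(b)** The run stays in a bounded ball, on which the $C^1$ map $z\mapsto\delta$ is Lipschitz. By (7), the sum in (12) is bounded uniformly in $T$. ∎

## Appendix D. Proof of Theorem 4.1

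**A reference point.** Let $\omega=\frac52\log3$ and $\kappa=3\omega/400$. Define $z^*$ by

$$
\beta_{H_e}=(\log9,\log9),\quad b=(-\log9,0),\quad w=(\omega,\omega),\quad c=-\omega,
$$

with all other columns zero. Direct calculation gives the following values.

| | $\sigma(h)$ | $\sigma(f)$ | Sum of $\delta_i$ over negative graphs | Sum of $\delta_i$ over positive graphs |
|---|---|---|---|---|
| with $H_e$ | $(0.5,0.9)$ | $3/4$ | $\kappa(25,9)$ | $-\kappa(25,9)$ |
| without $H_e$ | $(0.1,0.5)$ | $1/4$ | $\kappa(9,25)$ | $-\kappa(9,25)$ |

At $z^*$ we therefore have $\lambda=1+136\kappa<4$, together with the following.

- For $H_e$: $g=0$ and $\mathrm{UB}=\sqrt{706}\,\kappa<27\kappa$.
- For each star pattern in Common: $g=0$ and $R=\mathrm{UB}=34\sqrt2\,\kappa>48\kappa$.
- For each star pattern in Rare: $\|g\|=16\sqrt2\,\kappa<23\kappa$, $R=\sqrt{706}\,\kappa<27\kappa$, and $\mathrm{UB}=25\sqrt2\,\kappa>35\kappa$.

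Near $z^*$, the feasible set is the subspace $\mathcal L$ in which $\beta_{H_e}$ is the only free column. The value $\eta_{H_e}$ is within $\|g_{H_e}\|$ of $\|\beta_{H_e}\|/5$, and at $z^*$ the latter equals $64\sqrt2\,\kappa/3\in(30\kappa,31\kappa)$. Note that $30\kappa>0.6$.

Choose a ball $\mathcal N\subset\mathcal L$ around $z^*$ so small that the following hold on it.

- All the strict inequalities above remain true, and $\eta_{H_e}\in(30\kappa,31\kappa)$.
- The normalized array $u$ varies by less than $\varepsilon/4$ in $\|\cdot\|_1$.
- In Common, the star patterns have $\|g\|<0.1$.

On $\mathcal N$ we then have $\zeta^t=\eta_{H_e}$, and every trial IHT step keeps $H_e$.

**Nearby runs stay in $\mathcal N$.** On $\mathcal L$, the loss is a function of the two logits in the table. It is convex, locally strongly convex, and minimized at their values at $z^*$, because the predicted probabilities there equal the class frequencies.

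The gradients of these logits in $\theta$ are $(0.5,0.9,1)$ and $(0.1,0.5,1)$, which are linearly independent. After shrinking $\mathcal N$, there is thus $\mu>0$ with $\|\nabla_\theta\ell\|^2\ge\mu\,(\ell-\ell(z^*))$ on $\mathcal N$. The Hessian in $\theta$ is uniformly bounded, so the accepted step lengths for $\theta$ are bounded below. By (2), each iteration carried out in $\mathcal N$ reduces $\ell-\ell(z^*)$ by a fixed factor less than one.

A step that starts in $\mathcal N$ ends in $\mathcal L$, so its decrease is at most $\ell-\ell(z^*)$. By Lemma C.1, the total length of the steps, up to and including a first exit from $\mathcal N$, is at most a constant times $\sqrt{\ell(z^0)-\ell(z^*)}$. Hence no exit occurs if $z^0\in\mathcal L$ is close enough to $z^*$.

**Counting.** The pattern $H_e$ is never expanded. Comparing the values above with $\zeta^t\in(30\kappa,31\kappa)$ gives all entries of the table except that of AGP on Common. On Common, every star pattern satisfies $M_H(\delta^t)+\varepsilon\lambda_t<0.5<\zeta^t$, so its expansion is wasted.

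For the remaining entry, no pattern is open at $t=0$. By (5), every star pattern then has $\mathrm{AB}^0_H\ge R_H(\delta^0)>\zeta^0$. All $2^m-1$ of them are expanded and opened.

By the choice of $\mathcal N$, the anchor never changes. All star patterns have the same support, so $Q_H(a^0)=\|g_H(a^0)\|$ from then on. For $t\ge1$, (5) and (3) give

$$
\mathrm{AB}^t_H\le\|g_H(\delta^t)\|+2e_t\le\|g_H(\delta^t)\|+\varepsilon\lambda_t<\zeta^t .
$$

So no further expansion occurs. ∎
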